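\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\operatorname{Ind}({#1})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Analysis of the Indistinguishable Trajectories that Survive Any Number of Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle that knows the shape of its path and collects intermittent ranges may be unable to tell several roto-translations of that path apart, however many anchors it measures. We determine how many can remain. We assume that the ranges are exact and unlimited, that every anchor is measured, and that no two measurements are taken at the same point. If the anchors lie on no cubic curve in the plane, or on no quartic surface in space, the number of indistinguishable trajectories, when finite, is at most \emph{three} in the plane and \emph{six} in space. Every value up to these bounds occurs on every such layout. The spatial bound follows from a finite version of Bricard's theorem on motions with spherical paths, which needs only seven positions of the body. In dimension $d$, for anchors on no quadric, the largest finite number is $2^{\Theta(d^2)}$.
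\end{abstract}

\section{Introduction}

Odometry gives a mobile robot the shape of its path. Localising the robot from ranges to fixed anchors then amounts to finding one roto-translation, or \emph{pose}. Riz, Palopoli and Fontanelli~\cite{riz} call a trajectory $\ind{n}$ when $n$ poses reproduce its ranges. They show that four well distributed measurements usually give $\ind{1}$ in the plane. They also show that no layout, however large, excludes ambiguity altogether~\cite[Fact~1]{riz}. Their examples exhibit two poses. We ask how many poses can survive when the anchors are numerous and in general position, while the path is arbitrary.

\textbf{Related work:}
With a minimal number of ranges, the problem is the forward kinematics of a parallel manipulator. It has up to $6$ isolated solutions in the plane~\cite{gosselin} and up to $40$ in space~\cite{dietmaier}. One more range gives uniqueness for generic data~\cite{riz,jiang}, but this says nothing about paths that are special with respect to the layout.

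The closest results come from classical kinematics. Given four general planar positions of a body, the points with concyclic positions form Burmester's cubic. Given five general spatial positions, the points with cospherical positions form a quartic surface, and with seven positions only $20$ points remain~\cite{schoenflies,roth,bottema}. Our question concerns the special sets of positions for which these loci fill the whole space. For \emph{continuous} motions, Bricard~\cite[Ch.~VI]{bricard} proved that all paths are spherical only for rotations about a point or a line, translations along a sphere, and one further family that now bears his name (see also~\cite{bond}). The later work in~\cite{bond,icosapods,hauenstein} likewise studies mechanisms that move. We know of no counterpart for finite sets of positions, which is what a bound on $n$ requires.

\textbf{Paper contributions:}
We consider a vehicle that measures every anchor and never measures twice at the same point. In the plane, for anchors on no cubic, the finite values of $n$ are exactly $1,2,3$ (Theorem~\ref{thm:plane}). This case is close to Burmester's theory. Our main result is spatial: the hypothesis of Bricard's theorem, imposed on just seven positions, confines them to one of five families (Theorem~\ref{thm:seven}). As a consequence, for anchors on no quartic, the finite values of $n$ are exactly $1,\dots,6$ (Theorem~\ref{thm:space}). Such small bounds are a feature of low dimension. In $\R^d$, every layout on no quadric admits a finite ambiguity of size $2^{\Theta(d^2)}$, and this order is optimal (Theorem~\ref{thm:high}).

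Section~\ref{sec:problem} states the problem and Section~\ref{sec:tools} collects the tools. Sections~\ref{sec:plane}, \ref{sec:space} and~\ref{sec:high} treat the plane, space and higher dimension, and Section~\ref{sec:concl} lists what remains open.

\section{Background and Problem Formulation}
\label{sec:problem}

A pose $g=(R,t)\in SE(d)$ maps a point $P$ of the vehicle frame to the point $gP=RP+t$ of the world frame. A \emph{layout} is a finite set of anchors in the world frame. As in~\cite{riz}, a trajectory consists of a true pose $g_\star$ and finitely many known points $P_k$ of the vehicle frame. At $P_k$ the vehicle measures its distance from one known anchor $B_{i_k}$. The \emph{ambiguity set} is
\[
\{g\in SE(d): \|gP_k-B_{i_k}\|=\|g_\star P_k-B_{i_k}\|\ \forall k\},
\]
and the trajectory is $\ind{n}$ if this set has $n$ elements.

\begin{definition}
A trajectory is a \emph{tour} of the layout if every anchor is measured at least once and the points $P_k$ are pairwise distinct.
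\end{definition}

\begin{definition}
A layout is \emph{$k$-general} if no nonzero polynomial of degree at most $k$ vanishes at all its anchors.
\end{definition}

Almost every layout with at least $\binom{d+k}{k}$ anchors is $k$-general, and adding anchors preserves the property. Thus $10$ generic anchors in the plane are $3$-general, and $35$ in space are $4$-general.

\subsection{Problem Statement}
For $d\ge2$, every layout has an $\ind{\infty}$ tour. Indeed, take $g_\star$ to be the identity and measure each anchor $B$ from $B+v$, with $v\neq0$ fixed. Every translation $t$ with $\|t+v\|=\|v\|$ gives the same ranges. The problem is therefore to find the \emph{finite} $n$ for which a given general layout has an $\ind{n}$ tour. We place no limit on the sensing range or on the manoeuvres between measurements.

\section{Persistent sets of poses}
\label{sec:tools}

We use the standard linearisation of the range (see, e.g.,~\cite{bond}):
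\begin{align*}
F_g(P,B)&=\|gP-B\|^2-\|P\|^2-\|B\|^2\\
&=-2B^\top RP+2u^\top P-2t^\top B+\tau,
\end{align*}
where $u=R^\top t$ and $\tau=\|t\|^2$. For a set $G$ of poses, let $W(G)$ be the span of the differences $F_g-F_h$ with $g,h\in G$, and let $m(G)=\dim W(G)$.

The \emph{virtual anchors} of a point $B$ are the points $g^{-1}B$, $g\in G$. Let $r(G)\le m(G)$ be the largest dimension of their affine hull as $B$ varies. A point $P$ is a \emph{centre} for $B$ if it is equidistant from them, i.e., if $D(P,B)=0$ for all $D\in W(G)$. ``Generic'' means outside a proper algebraic subset.

\begin{definition}
$G$ is \emph{persistent} if a generic $B\in\R^d$ has a centre. It is \emph{saturated} if it contains every pose whose form lies in the affine hull of $\{F_g:g\in G\}$.
\end{definition}

Subsets of persistent sets are persistent. A persistent set of three or more poses has $r\ge2$, since a line meets a sphere at most twice.

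\begin{lemma}
\label{lem:tour}
The ambiguity set $G$ of a tour of a $(d+1)$-general layout is saturated and persistent. If, for all anchors but at most one, the virtual anchors span a dimension at most $j<d$, then $r(G)\le j$.
\end{lemma}
\begin{proof}
Each measurement is an affine condition on $F_g$, so $G$ is saturated. In a basis of $W(G)$, the centres solve a system $M(B)P+c(B)=0$ with entries affine in $B$. The rank of $M(B)$ is the dimension spanned by the virtual anchors. The system is solvable at every anchor, so the minors of $[M\ c]$ of order $r(G)+1$ vanish on the layout. Their degree is at most $d+1$, so they vanish identically. Hence the system is solvable whenever $M(B)$ has rank $r(G)$.

For the last claim, argue in the same way with the minors of $M$ of order $j+1$, multiplied by a nonzero affine function that vanishes at the exceptional anchor.
\end{proof}

\begin{lemma}
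\label{lem:line}
Let $P$ range over an affine subspace $\Lambda$. Two restricted forms $F_g$ coincide only if the poses agree on $\Lambda$, and no three distinct restricted forms are collinear.
\end{lemma}
\begin{proof}
For fixed $P$, the function $F_g(P,\cdot)$ encodes affinely the point $(gP,\|gP\|^2)$ of a strictly convex paraboloid.
\end{proof}

\begin{lemma}
\label{lem:squares}
Let the vectors $x_j$, real or complex, be pairwise non-proportional. Suppose that the matrices $x_jx_j^*$ are linearly dependent over $\R$ and span a dimension at most $4$. Then some two-dimensional subspace $E$ contains at least four of the vectors and misses at most one. It misses none if the span has dimension at most $3$.
\end{lemma}
\begin{proof}
A minimal relation has at most five terms. Write it as an equality between two positive combinations. Both sides have the same range $E$, and one side has at most two terms. As the vectors are non-proportional, $\dim E=2$ and each side has at least two terms. Thus every minimal relation involves four or more vectors of one two-dimensional subspace. It follows that three vectors of $E$, together with one or two vectors outside $E$, give independent matrices. This proves both claims.
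\end{proof}

We apply Lemma~\ref{lem:squares} in two ways.
\begin{itemize}
\item A rotation of $\R^3$ and the matrix $qq^\top$ of its unit quaternion are affine functions of each other. Rotations whose quaternions lie in a two-dimensional subspace agree on a unit vector, and their affine hull has dimension at most $2$.
\item For a planar pose $P\mapsto aP+b$, with $a,b\in\Cx$ and $|a|=1$, put $x=(a,b,1)$. Then $F_g$ and $xx^*$ are affine functions of each other. Poses whose vectors satisfy a nontrivial relation $\alpha a+\beta b+\gamma=0$ agree at a point if $\beta\ne0$, and share their rotation if $\beta=0$.
\end{itemize}

In homogeneous coordinates, each $D\in W(G)$ is a bilinear form. We write $DB$ for the covector $D(\cdot,B)$.

\begin{lemma}
\label{lem:degree}
Let $V$ be a space of bilinear forms on $\R^{k+1}\times\R^{d+1}$ with $\dim VB=k\geq1$ for generic $B$. The annihilator of $VB$ is generically spanned by a vector $P(B)$ of coprime homogeneous polynomials of degree $\delta\le k$. If $\delta=k$, then $\dim V=k$.
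\end{lemma}
\begin{proof}
The vector of signed maximal minors of $D_1B,\dots,D_kB$ equals $P(B)$ times a polynomial $\omega(D_1,\dots,D_k)$ of degree $k-\delta$. If $\delta=k$, then $\omega$ is a nonzero alternating form with scalar values. Suppose $\dim V>k$, and take a subspace of dimension $k+1$ on which $\omega\neq0$. On this subspace, $\omega(D,\cdot,\dots,\cdot)=0$ for some $D\ne0$. Cramer's rule gives $DB=0$ for generic $B$, a contradiction.
\end{proof}

Let $d\in\{2,3\}$ and $D=F_g-F_h\neq0$. A finite point $B$ satisfies $DB=0$ exactly when $gh^{-1}$ fixes it. The point at infinity with direction $e$ does so exactly when $e^\top(gP-hP)=0$ for all $P$. Hence $D$ is singular exactly when $gh^{-1}$ is a pure rotation or a translation. Its kernel is then a projective subspace of codimension two, which we call its \emph{axis}. For a translation, the axis consists of the directions orthogonal to it.

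\begin{lemma}
\label{lem:axes}
If the three differences of three poses have distinct axes lying in one hyperplane $\Pi$, the poses share their rotation.
\end{lemma}
\begin{proof}
Suppose that $\Pi$ is not at infinity, and let $\sigma$ be the reflection in it. For $j=1,2$ we have $g_jg_0^{-1}=\sigma_j\sigma$, where $\sigma_j$ is the reflection in a hyperplane $\Pi_j$ and $\Pi_j\cap\Pi$ is the axis. Then $g_1g_2^{-1}=\sigma_1\sigma_2$ has axis $\Pi_1\cap\Pi_2$. This lies in $\Pi$, so it equals $\Pi_1\cap\Pi$, a contradiction. Hence all three axes are at infinity.
\end{proof}

\section{Indistinguishability in the plane}
\label{sec:plane}

\subsection{Pathological conditions}
One construction serves both the plane and space. Write the points of $\R^3=\Cx\times\R$ as $P=(P',P_3)$. An \emph{upright} pose $(a,b,s)$ is the map $P\mapsto(aP'+b,P_3+s)$. For such a pose,
\begin{equation}
\label{eq:upright}
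\|gP-B\|^2=|aP'+b-B'|^2+(w+s)^2,
\end{equation}
where $w=P_3-B_3$. Poses whose rotations agree on a unit vector are all upright in suitable frames.

\begin{lemma}
\label{lem:construct}
Every $3$-general planar layout has $\ind{n}$ tours for $n=1,2,3$. Every $4$-general spatial layout has them for $n=1,\dots,6$. One measurement per anchor suffices.
\end{lemma}
\begin{proof}
Take planar poses $g_0,g_1,g_2$ that have distinct rotations and do not all agree at a point. Take also real numbers $\sigma_0\ge0$, $\sigma_1$, $\sigma_2$. For $z\in\Cx$, define $Q(z)$ by requiring that
\[
|g_jQ(z)-z|^2+\sigma_j
\]
be independent of $j$. These are two linear equations in $Q$. Their determinant $\Delta(z)$ is proportional to the signed area of the triangle with vertices $g_j^{-1}z$. Its quadratic part is a nonzero multiple of $|z|^2$, so $\Delta$ has no real linear factor. Moreover, $Q$ is not constant, since otherwise the poses would agree at $Q$. Hence $Q$ has degree $\delta=2$. By Lemma~\ref{lem:degree}, the two defining forms span all the bilinear forms that vanish on the graph of $Q$.

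\emph{Space.} Choose the world frame so that the anchors have distinct heights $B_3$ and satisfy $\Delta(B')\neq0$. Measure each anchor $B$ from $P(B)=(Q(B'),B_3)$. Let $g_\star$ be upright, with planar part $g_0$ and $s=\sqrt{\sigma_0}$. This is a tour. By~\eqref{eq:upright}, its ambiguity set contains every upright pose with planar part $g_j$ and $s^2=\sigma_j$.

Conversely, let $g$ be in the ambiguity set. The polynomial $\Delta(B')(F_g-F_{g_\star})(P(B),B)$ has degree at most $4$ and vanishes on the layout, so it is zero. The coefficient of $B_3^2$ gives $R_{33}=1$. Thus $g$ is upright, with some planar part $g'$, and $F_{g'}+s^2$ is an affine combination of the forms $F_{g_j}+\sigma_j$.

In the notation that follows Lemma~\ref{lem:squares}, the matrix $xx^*$ of $g'$ is therefore a combination of the $x_jx_j^*$ and of $vv^*$, where $v=(0,1,0)$. No three of $x_0,x_1,x_2,v$ lie in a two-dimensional subspace. By Lemma~\ref{lem:squares}, $g'=g_j$ for some $j$, and then $s^2=\sigma_j$. Choosing $\sigma_j\in\{-1,0,1\}$ gives every $n$ from $1$ to $6$.

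\emph{Plane.} Take $\sigma_0=0$, $g_\star=g_0$, and measure $B$ from $Q(B)$. These points are defined and distinct for a generic world frame, because a rational function that takes equal values at all pairs of points a fixed distance apart is constant. The same argument, now with a polynomial of degree $3$, shows that the ambiguity set is $\{g_j:\sigma_j=0\}$.
\end{proof}

\subsection{Conditions for bounded ambiguity}
Let $G\subset SE(2)$ be persistent with $|G|\ge4$. We show that its poses agree at a point or share their rotation. Since $r(G)=2$, a generic $B$ has a unique centre $P(B)$, of degree $\delta\le2$.

\paragraph{$\delta=0$} The poses agree at the constant centre, by Lemma~\ref{lem:line}.

\paragraph{$\delta=1$} If the centres lay on a line, Lemmas~\ref{lem:degree} and~\ref{lem:line} would allow only two restrictions to that line, hence two poses. So $P(B)=AB$ in homogeneous coordinates, with $A$ invertible. Every $D\in W(G)$ then has the form $\det(x_D,B,A^{-1}P)$, and its axis $x_D$ depends linearly and injectively on $D$. By Lemma~\ref{lem:line}, any three poses give distinct collinear axes. By Lemma~\ref{lem:axes}, they share their rotation.

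\paragraph{$\delta=2$} Lemma~\ref{lem:degree} gives $m(G)=2$, and Lemma~\ref{lem:squares} gives the claim.

\smallskip
If the poses share their rotation, persistence puts their translations on a circle. So in every case $G$ lies in a circle of rotations or of translations. Along that circle $F_g$ is affine in the cosine and sine of one angle. If $G$ is saturated, it contains the whole circle. Together with Lemmas~\ref{lem:tour} and~\ref{lem:construct}, this proves the following.

\begin{theorem}
\label{thm:plane}
A $3$-general planar layout has an $\ind{n}$ tour with finite $n$ if and only if $n\in\{1,2,3\}$.
\end{theorem}

\section{Indistinguishability in space}
\label{sec:space}

A \emph{rotation circle} is the set of all poses that agree with a given pose on a line. A \emph{translation circle} is the set of poses with a given rotation and with $t$ on a given circle. Both have $m=2$. By Lemma~\ref{lem:line}, a saturated set that contains three poses of a circle contains all of it.

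\subsection{Linear and coplanar centres}

\begin{lemma}
\label{lem:linear}
Let $G\subset SE(3)$ with $|G|\ge5$. Suppose that a generic $B$ has a centre $P(B)$ given by homogeneous linear forms, and that these centres are not collinear. Then the poses share their rotation.
\end{lemma}
\begin{proof}
\emph{Affine maps.} After shifting the vehicle frame, $P=AB$ with $A$ a $3\times3$ matrix of rank at least $2$. Thus $X=RA$ determines $R$. The polynomial $\|(X-I)B+t\|^2$ does not depend on the pose, and $X^\top X=A^\top A$. Hence $X+X^\top$, $(X-I)^\top t$ and $\|t\|$ do not depend on it either.

Let $(\lambda,v)$ be a real eigenpair of one of the matrices $X$. The matrix $(X-\lambda I)^\top(X-\lambda I)$ is common to all poses, so $Xv=\lambda v$ for all of them. The skew part of $X$ therefore lies on a fixed line. Its norm is also fixed, so $X$ takes at most two values.

If $X-I$ had rank at least $2$, each value would allow at most two translations, and $|G|\le4$. So $X-I=yb^\top$ with a common unit vector $b$. The symmetric part of this matrix determines $y$, and hence $R$.

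\emph{Other maps.} We show that $|G|\le4$. Choose the frames so that $B=(y,z)\in\R^2\times\R$ and $P=(Ay+c)/z$, where $[A\ c]$ has rank at least $2$. The polynomial $zF_g(P(B),B)$ does not depend on the pose. Its coefficients of $z^2$ and $zy$ determine $t$ from $RA$. Its value at $z=0$ shows that
\begin{equation}
\label{eq:z0}
\bigl(t-(y,0)\bigr)^\top R(Ay+c)
\end{equation}
does not depend on the pose.

Suppose that $A$ has rank $2$. Rotate the vehicle frame so that $A$ is an invertible block $A_0$ above a zero row. Let $R'$ be the upper left $2\times2$ block of $R$, whose operator norm is $1$. By~\eqref{eq:z0}, the symmetric part of $R'A_0$ is fixed. So $R'$ lies on a line whose direction is an invertible matrix. If there were three values, take a unit vector whose length the middle one preserves. By strict convexity of the disc, the outer two would agree on that vector, which is impossible. So $R'$ takes at most two values, and each extends to at most two rotations.

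Suppose that $A$ has rank $1$. In suitable frames, $Ay+c=(\alpha y_1,\gamma,0)$ with $\alpha\gamma\ne0$. The coefficients of $y_1^2$ and $y_1y_2$ in~\eqref{eq:z0} fix $R_{11}$ and $R_{21}$. This leaves at most two choices for the first column, and each determines $t$. The coefficients of $y_1$ and $y_2$ then determine $R_{12}$ and $R_{22}$, leaving at most two choices for the second column.
\end{proof}

\begin{lemma}
\label{lem:coplanar}
Let $G\subset SE(3)$ with $|G|\ge5$. Suppose that a plane $\Pi$ contains exactly one centre for generic $B$. Then the poses agree at a point of $\Pi$, or have at most two restrictions to some line, or share their rotation.
\end{lemma}
\begin{proof}
Restrict the forms to the affine hull of these centres. If the hull is a point, the poses agree there. If it is a line, Lemmas~\ref{lem:degree} and~\ref{lem:line} leave at most two restrictions. If it is $\Pi$ and $\delta=1$, Lemma~\ref{lem:linear} applies. In the remaining case $\delta=2$, and the restricted forms span an affine plane by Lemma~\ref{lem:degree}.

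Let $\Pi=\{P_3=0\}$, and let $R_i$ denote the columns of $R$. The restricted forms have coefficients $(R_1,R_2,u_1,u_2,t,\tau)$. Those that come from poses are characterised by quadratic equations: $R_1,R_2$ are orthonormal, $u_i=R_i^\top t$, and $\tau=\|t\|^2$. In our affine plane these equations have at least five solutions, and no three solutions are collinear. The solution set is therefore a smooth conic.

Suppose that the rotation is not constant. Then some nonconstant affine function is bounded on the conic, which must be an ellipse. Each of $R_1,R_2,t$ thus has the form $x_0+\re(\hat xe^{i\theta})$ with $\hat x\in\Cx^3$. Their inner products have no second harmonic, so $\hat x^\top\hat y=0$ for any two of these vectors, equal or not. Hence all three are multiples of one vector $v\neq0$ with $v^\top v=0$.

It follows that $R_3=R_1\times R_2$ has no second harmonic, so $R=R_0+\re(\hat Re^{i\theta})$. From $R^\top R=RR^\top=I$ we get $\hat R=vp^\top$, with $p\ne0$ and $p^\top p=0$. Write $\hat t=\lambda v$. The equation $p^\top P+\lambda=0$ defines a real line, and all the poses agree on it.
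\end{proof}

\begin{lemma}
\label{lem:circle}
A persistent set $G\subset SE(3)$ with $|G|\ge5$ and $r(G)\le2$ lies in a rotation circle or in a translation circle.
\end{lemma}
\begin{proof}
For generic $B$ the virtual anchors lie on a circle, and the centres form the axis of that circle. If three poses agree on a line, this line is the axis for generic $B$, and all the poses agree on it.

Otherwise the poses agree at one point at most. Choose a plane $\Pi$ that misses that point and is transversal to the axis for generic $B$. Lemma~\ref{lem:coplanar} then leaves only a common rotation, and the translations are concyclic.
\end{proof}

\subsection{Seven poses}
Let $G\subset SE(3)$ be persistent with $|G|\ge7$. We show that it is contained in one of the following families:
\begin{itemize}
\item[(A)] the poses that send a given point to a given point;
\item[(B)] two rotation circles about the same line of the vehicle frame;
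\item[(C)] the poses with a given rotation and $t$ on a given sphere;
\item[(D)] a Bricard motion, i.e., in suitable frames, the upright poses $(e^{i\phi},0,s)$ with $s^2=\alpha\cos\phi+\beta$;
\item[(E)] a translation circle and at most two further poses.
\end{itemize}
If the poses share their rotation, persistence gives (C). If $r(G)\le2$, Lemma~\ref{lem:circle} applies. We may thus assume $r(G)=3$, and we split the analysis according to $m(G)$.

\paragraph{$m(G)=3$}
Let $L$ be the affine hull of the forms $F_g$. Suppose first that the rotations span an affine space of dimension $3$. Then the projection $F_g\mapsto R$ is injective on $L$. By Lemma~\ref{lem:squares}, removing at most one pose leaves a set with $m\le2$. Lemma~\ref{lem:circle} gives (B) or (E).

Now suppose that the rotations span a smaller dimension. If there were exactly three, affinely independent, the fibres of the projection would be lines, and $|G|\le6$ by Lemma~\ref{lem:line}. So there are at most two rotations, or they are dependent and Lemma~\ref{lem:squares} applies. In both cases they agree on a unit vector, and we may take the poses to be upright. The coefficients of the forms give affine functions $a,b,c$ (complex) and $s,\tau$ (real) on $L$. The poses in $L$ are the solutions of
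\begin{equation}
\label{eq:three}
|a|=1,\qquad c=a\bar b,\qquad \tau=|b|^2+s^2 .
\end{equation}

If $a$ is constant, we have (C). If $a(L)$ is a line, there are two rotations. One carries at least four poses, which have $m\le2$ and so lie in a translation circle. Their differences have the form $2v^\top(RP-B)+\text{const}$. If the other rotation carried three poses, their differences would span the same two-dimensional space. The two matrices $R^\top$ would then agree on two independent vectors $v$, which is impossible. This gives (E).

It remains to treat $a(L)=\Cx$. Use coordinates $(a,\xi)\in\Cx\times\R$ on $L$, and let $b_1,c_1,s_1$ be the coefficients of $\xi$ in $b,c,s$. Each $a$ carries at most two poses of $L$. For $|a|=1$, the second equation in~\eqref{eq:three} reads
\[
(c_1-a\bar b_1)\,\xi+f(a)=0,
\]
where $f$ is a combination of $a^{-1},1,a,a^2$.

Suppose $b_1=c_1=0$. Then $f$ has at least four zeros, so it vanishes identically. Its coefficient of $a^2$ shows that $b$ has no term in $\bar a$. The planar parts therefore agree at a point, and we may take $b=0$. For any one $B$ with a centre $P$, equation~\eqref{eq:upright} gives $(w+s)^2=2\re(aP'\bar B')+\text{const}$. After a shift and a rotation of the vehicle frame, this is (D).

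Otherwise, $c_1-a\bar b_1$ has at most one zero $a_0$ on the unit circle. Every other $a$ carries at most one pose, at
\[
\xi(a)=-f(a)/(c_1-a\bar b_1).
\]
At least five such values occur in $G$. At each of them $\im\bigl(f(a)(\bar c_1-\bar ab_1)\bigr)=0$. This trigonometric polynomial has degree at most $2$, so it is zero, and $\xi(a)$ is real on the unit circle. Its poles are therefore symmetric under $a\mapsto1/\bar a$. Counted with multiplicity, they are among $0$, $\infty$ and $c_1/\bar b_1$. This leaves two possibilities.
\begin{itemize}
\item $\xi(a)$ has at most simple poles at $0$ and $\infty$, and no others. On the unit circle it is then a real affine function of $a$, so the poses with $a\neq a_0$ have $m\le2$. By Lemma~\ref{lem:circle} they lie in a rotation circle. This circle lies in $L$ and has a pose over every unit $a$. So it misses at most one pose of $G$, and we have (B).
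\item $\xi(a)$ has a simple pole at $a_0$. Then $f(a_0)\neq0$, and $a_0$ carries no pose. Substitute $\xi(a)$ and $\bar a=1/a$ in $|b|^2+s^2-\tau$. The result has poles of order at most $2$ at $0$ and $\infty$. Its only other pole is $a_0$, of order exactly $2$ because $|b_1|^2+s_1^2>0$. So it has at most six zeros, which contradicts $|G|\ge7$.
\end{itemize}

\paragraph{$m(G)\ge4$}
The centre $P(B)$ is generically unique, and $\delta\le2$ by Lemma~\ref{lem:degree}. If the centres are coplanar or $\delta=1$, Lemmas~\ref{lem:coplanar} and~\ref{lem:linear} give (A), (B) or (C). So assume that $\delta=2$ and that the centres are not coplanar.

Choose five poses $H\subset G$ with $m(H)=4$ and $r(H)=3$, and put $W=W(H)$. They have the same centre map as $G$. No element of $W$ has rank one, since it would confine the centres to a plane. The first step below follows the approach used for spaces of matrices of low rank~\cite{eisenbud}.

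\emph{Step 1: a common kernel.} The map $D\mapsto DB$ on $W$ is a $4\times4$ matrix, linear in $B$, of generic rank $3$. Its adjugate is cubic and has rank one, with $P(B)$ as a factor. The other factor is a nonzero linear map $\lambda:\R^4\to W$ with $\lambda(B)B=0$. Hence $\lambda(x)y=\varphi(x\wedge y)$ for a linear map $\varphi:\Lambda^2\R^4\to(\R^4)^*$. The kernel of $\lambda(x)$ contains $x$ and $\ker\lambda$. Since rank one is excluded, $\dim\ker\lambda\le1$.

Suppose that $\lambda$ is invertible. Then $\varphi$ is onto, because the centre is not constant, and $\dim\ker\varphi=2$. The ten differences of the poses of $H$ are $\lambda(x_j-x_k)$, for five affinely independent vectors $x_j$. Each has an axis through $x_j-x_k$, and this axis is a decomposable element of $\ker\varphi$. One axis contains at most three of the ten vectors, so there are at least four axes. A pencil with that many decomposable elements consists of decomposable elements, and equals $x\wedge\operatorname{span}(y,y')$. Then $\lambda(x)$ has rank at most one, a contradiction.

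So $\ker\lambda$ is a projective point $O$, and $W_0=\lambda(\R^4)$ has dimension $3$. Let $\pi$ be the projection onto $\R^4/O$. For some linear map $\pi'$ into $\R^4/O$,
\begin{equation}
\label{eq:koszul}
\lambda(x)(P,B)=\det(\pi x,\pi B,\pi'P).
\end{equation}
The vector $\pi'P(B)$ is generically nonzero and parallel to $\pi B$, so $\pi'$ is onto.

\emph{Step 2: the poses of $H$ are upright.} We claim that $O$ is at infinity, in a direction $e$, and that $R^\top e$ is constant on $H$. Suppose not.

The functions $F_g(\cdot,O)$, $g\in H$, are collinear because $W_0O=0$. If $O$ is finite, they lie on a paraboloid, and they are not all equal since the centre is not constant. If $O$ is at infinity, their linear parts $-2R^\top e$ lie on a sphere and are not all equal. In either case they take exactly two values. This splits $H$ into two classes, and $W_0=\{D\in W:DO=0\}$ contains the differences within each class.

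Three poses of one class have axes $\operatorname{span}(O,x)$, $\operatorname{span}(O,x')$ and $\operatorname{span}(O,x-x')$, which are distinct and coplanar. By Lemma~\ref{lem:axes} they differ by translations. Hence $O$ is at infinity and these translations are orthogonal to $e$. Four such poses would be concyclic and hence affinely dependent. So the classes have sizes three and two.

Choose frames in which $e$ is vertical and the first class consists of horizontal translations of equal length. Then $W_0$ contains both components of $P'-B'$, so the centres satisfy $P'=B'$, and $\ker\pi'$ is the vertical point at infinity. The forms of $W_0$ thus involve only $P'$ and $B'$, and they vanish when $P'=B'$. The difference of the two remaining poses is independent of the components of $P'-B'$. So the difference of their rotations is a nonzero skew matrix with kernel $e$. Distinct rotations with the same symmetric part are mutually inverse. Hence both are rotations about $e$, and $R^\top e$ is constant after all. This proves the claim.

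\emph{Step 3: the centre map.} Take $H$ upright, with $O$ vertical. By~\eqref{eq:upright}, the forms of $W_0$ involve neither $B_3$ nor $P_3$. By~\eqref{eq:koszul}, they say that $P'$ is the image of $B'$ under a projectivity. Their parts of degree two lie in the two-dimensional space of forms $\re(\alpha P'\bar B')$. If the projectivity did not preserve the line at infinity, these parts would span three dimensions by~\eqref{eq:koszul}.

So, after a shift, $P'=AB'$. As $\det(P',AB')\in W_0$, the map $A$ is multiplication by a complex number $\kappa$, and a rotation of the vehicle frame makes $\kappa>0$.

On the set $P'=\kappa B'$ all elements of $W$ are proportional. The height $s$ is not constant on $H$, since $r(H)=3$. By~\eqref{eq:upright}, there are polynomials $f_0,f_1$ in the span of $1,\re z,\im z,|z|^2$ such that every pose of $H$ satisfies
\begin{equation}
\label{eq:pencil}
|(\kappa a-1)z+b|^2+s^2=f_0(z)+sf_1(z)\qquad\forall z\in\Cx .
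\end{equation}
The centre is $P(B)=(\kappa B',B_3-f_1(B')/2)$, and $f_1$ has degree two because $\delta=2$. For any $g\in G$, the coefficient of $B_3^2$ in $F_g(P(B),B)$ gives $R_{33}=1$. So every pose of $G$ is upright and satisfies~\eqref{eq:pencil}.

\emph{Step 4: counting.} Comparing coefficients in~\eqref{eq:pencil} gives
\[
|\kappa a-1|^2=\alpha(s),\quad \bar b(\kappa a-1)=\beta(s),\quad |b|^2+s^2=\gamma(s),
\]
with $\alpha,\beta,\gamma$ affine and $\alpha$ not constant. On the half-line $\alpha(s)>0$, the height of a pose is a zero of the strictly convex function
\[
\psi(s)=|\beta(s)|^2/\alpha(s)+s^2-\gamma(s).
\]
Each zero allows at most two values of $a$, and each $a$ determines $b$. This accounts for at most four poses.

At least three poses therefore lie at the endpoint $s_0$ of the half-line. There $\kappa a=1$, $\beta(s_0)=0$, and $|b|$ has a fixed value $\rho>0$. These poses lie in a translation circle. Since $\psi(s)\to-\rho^2$ as $s\to s_0$, the function $\psi$ has at most one zero. So at most two poses lie off the circle, which is (E).

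\smallskip
The two cases together establish the following theorem.

\begin{theorem}
\label{thm:seven}
Let $G\subset SE(3)$ contain at least seven poses. If the points $g^{-1}B$, $g\in G$, lie on a sphere for generic $B\in\R^3$, then $G$ is contained in one of the families (A)--(E).
\end{theorem}

\begin{remark}
A connected subset of (B) or (E) with more than one pose lies in a single circle. Applied to the inverse of a continuous motion, Theorem~\ref{thm:seven} therefore gives Bricard's theorem.

The two extra poses in (E) do occur. Take the horizontal translations of length $\rho$ and the two poses $(e^{\pm i\phi},0,s)$, with $s\neq0$. The two extra virtual anchors of $B$ are mirror images in a vertical plane through $B$. The sphere through the circle and one of them thus contains the other.
\end{remark}

\subsection{Conditions for bounded ambiguity}

\begin{theorem}
\label{thm:space}
A $4$-general spatial layout has an $\ind{n}$ tour with finite $n$ if and only if $n\in\{1,\dots,6\}$.
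\end{theorem}
\begin{proof}
Lemma~\ref{lem:construct} gives existence. Let $G$ be the ambiguity set of a tour, with $|G|\ge7$. By Lemma~\ref{lem:tour}, $G$ is saturated and Theorem~\ref{thm:seven} applies. We show that $G$ is infinite.

In families (B), (C) and (E), three poses of $G$ lie in a circle, and $G$ contains that circle.

In family (D), the forms are affine in $(\cos\phi,\sin\phi,s)$. If $m(G)\le2$, Lemma~\ref{lem:circle} applies. If $m(G)=3$, then $G$ is the whole Bricard motion, which is infinite as soon as it has two poses.

In family (A), the common point is a centre for every anchor. At most one measurement is taken there, so all anchors but at most one have a second centre. Their virtual anchors are then coplanar. Lemma~\ref{lem:tour} gives $r(G)\le2$, and Lemma~\ref{lem:circle} applies.
\end{proof}

The six poses built in Lemma~\ref{lem:construct} form a finite ambiguity set, so the same argument shows that they lie in none of the five families. Hence seven cannot be replaced by six in Theorem~\ref{thm:seven}.

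The bounds improve when each anchor is measured from several points, as in the classes $\mathbf{C2}$ and $\mathbf{C3}$ of~\cite{riz}.

\begin{corollary}
Let $d\in\{2,3\}$ and let the layout be $(d+1)$-general. Among the tours that measure every anchor from at least $j$ affinely independent points, the largest finite $n$ is as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $j=1$ & $j=2$ & $j=3$ & $j=4$\\
\midrule
plane & $3$ & $2$ & $1$ & \\
space & $6$ & $4$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Let $j\geq2$. Lemma~\ref{lem:tour} gives $r(G)\le d+1-j$. The values $r=0$ and $r=1$ allow at most one and two poses. In space, $r=2$ and finiteness allow at most four, by Lemma~\ref{lem:circle}.

For sharpness, use Lemma~\ref{lem:construct} with $(\sigma_0,\sigma_1,\sigma_2)$ equal to $(0,0,1)$ in the plane, and to $(1,1,-1)$ or $(1,-1,-1)$ in space. The centres of each anchor then contain a line, a line and a plane, respectively. Take the further measurements at distinct centres.
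\end{proof}

\begin{remark}
Theorem~\ref{thm:space} needs the measurement points to be distinct. Suppose that the vehicle measures all anchors from one point, from which three of them are seen in orthogonal directions. Three more ranges can then fix just the diagonal of $R$, i.e., the squares of the quaternion entries. This generally leaves eight poses.
\end{remark}

\section{Indistinguishability in higher dimension}
\label{sec:high}

Placing each measurement at the circumcentre of the virtual anchors confuses $d+1$ general poses. Far more is possible.

\begin{theorem}
\label{thm:high}
Let $d\ge13$ and $\nu=\lfloor(d-5)/8\rfloor$. Every $2$-general layout in $\R^d$ has an $\ind{n}$ tour with $2^{\nu^2/2}\le n<\infty$. Every $\ind{n}$ trajectory with finite $n$ satisfies $n\le2\cdot3^{d^2+d-1}$.
\end{theorem}
\begin{proof}
A subset of $\R^N$ defined by equations of degree at most $2$ has at most $2\cdot3^{N-1}$ connected components~\cite{milnor}. Applied to $R^\top R=I$ and the squared ranges, this gives the upper bound.

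\emph{Reduction to $O(2q)$.} Put $q=2\nu+1$, and choose linearly independent anchors $B_1,\dots,B_{2q}$. Split $\R^d$ orthogonally as $E_1\oplus E_2\oplus E_3$, where $E_1$ is their span, $\dim E_2=2q$, and $E_3\neq0$. The true pose will have $t=0$ and belong to the family
\[
R=\diag(U,U^\top,I),\qquad U\in O(2q).
\]

To \emph{probe} a pair $(B,p)$, with $p\ne0$, is to measure the anchor $B$ from two different multiples of $p$. All these points can be chosen distinct. Since $F_g$ is affine in $P$, a probe fixes $F_g(0,B)$. Once every anchor is probed, $\|t-B\|=\|B\|$ on the layout, so $t=0$. Each probe then fixes exactly the value $B^\top Rp$. We first probe:
\begin{itemize}
\item every anchor, with each vector of a basis of $E_3$;
\item each of $B_1,\dots,B_{2q}$, with each vector of a basis of $E_2$;
\item every anchor $B=(b,b',b'')$, with $p=(b',-b,0)$ if this is nonzero.
\end{itemize}
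All these values are constant on the family. Conversely, the first two groups force $R=\diag(U,U',I)$. The third gives $b^\top(U-U'^\top)b'=0$ on a $2$-general layout, so $U'=U^\top$.

It now suffices to find $\dim O(2q)$ equations of the form $B_i^\top Up=\text{const}$ with at least $2^{\nu^2/2}$ nondegenerate solutions. By Sard's theorem, the constants can then be moved slightly to a regular value. This keeps those solutions and, by compactness, makes the solution set finite. We probe the corresponding pairs and take any solution as the true pose.

\emph{Local coordinates.} Let $p_k=B_k$ for $k\le q$. For $k>q$, let $p_k$ be the $k$-th orthonormal Gram--Schmidt vector of $B_1,\dots,B_{2q}$. The functions $x_{ik}=B_i^\top(U-I)p_k$, $i<k$, form a chart near $U=I$. Indeed, if a skew matrix $K$ has $B_i^\top Kp_k=0$ for all $i<k$, then $KB_i=0$ by induction on $i$.

Set all these coordinates to zero except $z_{ij}=x_{i,q+j}$, for $1\le i,j\le q$. Let $z_i$ be the $i$-th row of $z$. For $i\le q$, put $v_i=(U^\top-I)B_i$, so that $z_i$ is the component of $v_i$ orthogonal to $B_1,\dots,B_q$. Orthogonality of $U$ gives
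\[
v_i^\top B_k+v_k^\top B_i+v_i^\top v_k=0,
\]
and $v_i^\top B_k=0$ for $i<k\le q$. Hence the component of $v_i$ in the span of $B_1,\dots,B_q$ is $O(\|z\|^2)$, and
\[
-B_k^\top(U-I)B_i=z_i\cdot z_k+O(\|z\|^4),\qquad i<k\le q .
\]
Scaling $z$ towards $0$ makes the analytic remainder negligible. So it suffices to find $q^2$ equations in $z$ with enough nondegenerate solutions. Each equation must be homogeneous linear in a single row, or have the form $z_i\cdot z_k=\text{const}$ with $i\neq k$.

\emph{Independent signs.} We adapt the quadratic weights from Strassen's degeneration of matrix multiplication~\cite{strassen}. Relabel rows and columns by $-\nu,\dots,\nu$. Let $T$ be the family of three-element subsets with sum zero. Two labels lie together in at most one of them. There are $3\nu^2+3\nu+1$ ordered triples with sum zero, of which at most $3\nu+1$ have a repeated entry. Hence $|T|\ge\nu^2/2$.

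Put $z_{ij}=\varepsilon^{j^2+4ij}\xi_{ij}$. Impose $\xi_{ij}=0$ unless $i,j$ are distinct members of a triple of $T$. For each triple $\{i,j,k\}$, impose the three equations of the form $\xi_{ij}=\xi_{ik}$ and the three of the form
\[
\varepsilon^{2(i+k)^2}z_i\cdot z_k=\sum_l\varepsilon^{2(i+k+l)^2}\xi_{il}\xi_{kl}=1 .
\]
These are $q^2$ equations. At $\varepsilon=0$, the system in $\xi$ splits into one copy of
\[
y_1y_2=y_2y_3=y_3y_1=1
\]
for each triple. Each copy has the two nondegenerate solutions $\pm(1,1,1)$. By the implicit function theorem, $2^{|T|}$ nondegenerate solutions persist for small $\varepsilon>0$.
\end{proof}

\section{Conclusions}
\label{sec:concl}
For a vehicle that measures every anchor of a general layout from distinct points, a finite ambiguity involves at most three poses in the plane and six in space. Adding anchors does not lower either bound. In space, seven indistinguishable poses already imply infinitely many, within one of five families. In dimension $d$, the logarithm of the largest finite ambiguity has order $d^2$. We have not determined its leading constant, nor listed all persistent sets of five or six spatial poses. The upper bounds hold for any sensing range, but the constructions do not respect a prescribed one, and the values attainable with short-range sensors remain open.

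\end{document}
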